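\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\opt{\text{\sc opt}}

\begin{document}

\begin{center}
{\Large \bf On Lookahead Search in AdWord Auctions\\[1mm] with Balanced Bidding: A Short Proof}\\[.6cm]
Claude. Autonomous unpublished manuscript\\[.6cm]
\end{center}

\begin{quote}
{\small
{\bf Abstract.}
A bidder who uses $2$-lookahead search judges a bid by what it will earn after one further move.
Mirrokni, Thain and Vetta showed that, in a generalised second-price auction with balanced bidding,
the pure equilibria of such bidders have social welfare within a constant factor of the optimum.
We reprove this in their model, where only the payoff after the further move counts.

\noindent(i) When the next mover is uniformly random, we show that the coordination ratio is at most $5$.
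The original proof is a nested case analysis with seven parameters and gives no explicit constant.
The proof here sums two families of deviation inequalities and has no parameters.

\noindent(ii) When the next mover is chosen adversarially, and indifferent players keep their bids,
every equilibrium is optimal. We include a proof, along the original lines, for completeness.
}
\end{quote}

\section{Introduction}

Our aim is to explain, as simply as possible, why an auction works well when its bidders think one move ahead.
Consider an advertiser choosing a bid for a keyword. He knows that a rival will soon respond.
The response may take his slot or push up his price, so a bid that looks attractive now may be worth
almost nothing a move later. One might therefore fear that valuable advertisers will stay in poor slots,
each deterred by the expected reaction of the others.

Mirrokni, Thain and Vetta \cite{MTV,MTV2} studied lookahead search in five classes of games.
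Their leading result is that, under balanced bidding, this effect costs a generalised second-price (GSP)
auction at most a constant factor in welfare. That result is the subject of this paper;
we do not revisit their other games.

\subsection{{\sc Lookahead Search: The Model.}}\ \\
We use the $2$-lookahead {\em leaf model} of \cite{MTV}. There are $n$ players, and player $i$
currently plays $b_i$. Suppose that he switches to $x$, and that player $j$ then {\em replies} with a myopic
best response. Write $u^{ij}(x)$ for the resulting utility of player $i$.
His {\em lookahead payoff} depends on how he expects $j$ to be selected.

\noindent$\bullet$ {\bf Worst-Case Lookahead.} The payoff of $x$ is $\min_j u^{ij}(x)$.

\noindent$\bullet$ {\bf Average-Case Lookahead.} The payoff of $x$ is $\frac1n\sum_j u^{ij}(x)$.

The choice $j=i$ is allowed. Then $u^{ii}(x)$ is the best-response utility of $i$ against the other
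players' current strategies, so it does not depend on $x$.
A pure profile is a {\em $2$-lookahead equilibrium} if each $b_i$ maximises the lookahead payoff of player $i$.
The {\em coordination ratio} is the worst ratio of the optimal welfare to the welfare of such an equilibrium.

\subsection{{\sc Techniques and Results.}}\ \\
As in \cite{MTV}, equilibrium bids and replies are assumed throughout to be {\em balanced};
the definition is in Section \ref{sec:gsp}.
Our main contribution is the proof of Theorem \ref{thm:avg}, which bounds the average-case coordination
ratio by $5$ for any number of players and slots. This is \cite[Theorem 2.4]{MTV} with an explicit constant.

The proof has three steps. Let $W$ be the equilibrium welfare. First, the balance equations telescope,
and show that the players expect at most $2W$ in total from keeping their bids when a rival moves next.
Second, the top slot contributes at most $2W$ to the optimum.
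Third, the other slots contribute at most $3W$, because a player can secure slot $t\ge2$ against any one
reply by outbidding the holder of slot $t-1$.

The difficulty lies in the second step, as there is no slot above the top one to aim for.
Suppose the current leader has valuation $v_1$, the highest valuation is $v_{\max}$, and player $j$ lies
between the two. If the most valuable player bids truthfully and $j$ replies, the former keeps a margin of at least
$v_{\max}-v_j$ per click. If $j$ bids truthfully and the leader replies, then $j$ keeps a margin of at least $v_j-v_1$.
Either quantity may be tiny, but their sum is $v_{\max}-v_1$, whatever $v_j$ is.
So we simply add these pairs over all $j$.

By comparison, the proof in \cite{MTV} isolates a set of badly served slots and shows that their
click-through rates decay geometrically. It then branches on whether the top slot is among them, on the
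number of high-value players, on the click-through rate of the last such player, and on the leader's valuation.
None of these steps is needed here.

Theorem \ref{thm:worst} is the worst-case result \cite[Theorem 2.2]{MTV}, with the tie convention that an
indifferent player keeps his bid. We claim no new idea for it. Our proof replaces the original induction
by an extremal choice, and also treats the boundary case in which nobody is ranked two places below the
deviating player. Sections \ref{sec:worst} and \ref{sec:avg} can be read independently, and neither relies on an
outside result.

\subsection{{\sc Background and Related Work.}}\ \\
The auction model is due to Edelman, Ostrovsky and Schwarz \cite{EOS} and Varian \cite{Var}.
Balanced bidding was studied by Cary et al.\ \cite{CDE} and, as a forward-looking response, by
Bu, Deng and Qi \cite{BDQ}, whose argument underlies the worst-case theorem.
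Telescoping the balance equations is a familiar computation from this literature, where it is used to
recover the VCG payments.

Bounding welfare by summing deviation inequalities is the smoothness method of Roughgarden \cite{Rou}.
For myopic GSP bidders who do not overbid, constant bounds were obtained by Paes Leme and Tardos \cite{PT}
and improved by Caragiannis et al.\ \cite{CKK}; our third step is an argument of their kind.
Those bounds do not apply directly here, since a lookahead equilibrium need not be a Nash equilibrium.

Our largest debt is to \cite{MTV}. From its proof we take the observations that a repeated move cancels and that
one reply shifts a player by at most one slot, as well as the deviation in our third step.
The two kinds of top-slot deviation also occur there, in separate cases.
What we add is their exact pairing, and the aggregate bound on the payoffs from standing still.
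Together these remove the case analysis. Later work on limited lookahead has treated
congestion games \cite{BFM,GS} and markets \cite{DRS}; we are not aware of a different proof of the auction theorem.

\section{Generalised Second-Price Auctions}\label{sec:gsp}

An auction has $n\ge2$ players and $T$ slots, whose click-through rates are $c_1>\dots>c_T>0$.
Slots beyond the $n$th are never filled, so we take $T\le n$. We put $c_t=0$ for $t>T$, and call the holders
of these dummy slots {\em losers}. Valuations and bids are non-negative.
Players are ranked by bid, with ties broken by a fixed order, and each pays the next bid per click.

Given a profile, label the players by rank. So player $t$ holds slot $t$, has valuation $v_t$ and bids $b_t$,
where $b_1\ge\dots\ge b_n\ge b_{n+1}=0$. His utility is $c_t(v_t-b_{t+1})$.
Let $1^*,\dots,n^*$ list the players in non-increasing order of valuation. The social welfare and its optimum are
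$$W=\sum_t c_tv_t \qquad\text{and}\qquad \opt=\sum_t c_tv_{t^*}.$$

For a player of valuation $v$ who takes slot $t$ at price $p$, where $2\le t\le T$,
the {\em balanced bid} is the solution $x$ of
\begin{equation}\label{eq:bid}
c_{t-1}(v-x)=c_t(v-p).
\end{equation}
For the top slot, and for a loser, the balanced bid is $v$.
Under {\em balanced bidding}, each bid in the profile is balanced for the slot it holds, and a replying player makes the
balanced bid for a best slot. In particular,
\begin{equation}\label{eq:bal}
b_1=v_1\qquad\text{and}\qquad c_{t-1}(v_t-b_t)=c_t(v_t-b_{t+1})\quad\text{for }2\le t\le n,
\end{equation}
where both sides vanish if $t>T$.

Observe that nobody overbids. Indeed, (\ref{eq:bid}) makes $x$ an average of $v$ and $p$ with positive weights.
In the profile we have $x\ge p$, and hence $x\le v$. In a reply we have $v\ge p$, since a best response has
non-negative utility, and again $x\le v$.

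\subsection{{\sc Worst-Case Lookahead.}}\label{sec:worst}\ \\
In this subsection only, we need a convention for indifferent players: a replying player whose bid is already
balanced changes it only if he strictly gains.

Put $F_i(t)=c_t(v_i-b_{t+1})$. Thus $F_i(i)$ is the current utility of player $i$ and, for $t>i$,
$F_i(t)$ is his utility on dropping to slot $t$. By (\ref{eq:bal}),
\begin{equation}\label{eq:F}
F_i(t)-F_i(t-1)=(c_{t-1}-c_t)(v_t-v_i).
\end{equation}
Suppose that $W<\opt$, and let $r$ be the largest index such that $v_i<v_r$ for some $i<r$.
Then $r\le T$, since otherwise $v_r=b_r\le b_i\le v_i$.
Call a player $i<r$ {\em misplaced} if $v_i<v_r$ and $F_i(r)>F_i(i)$.
By (\ref{eq:F}), any player of least valuation among $1,\dots,r$ is misplaced.

\begin{lemma}\label{lem:safe}
Let $i$ be misplaced, and let $x$ be his balanced bid for slot $r$ at price $b_{r+1}$.
Then $u^{ij}(x)\ge F_i(r)$ for every $j$.
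\end{lemma}

\begin{proof}
As $v_i<v_r$, we have $x<b_r\le b_i\le v_i$, and so $x>b_{r+1}$ by (\ref{eq:bid}).
Thus $x$ wins slot $r$ and earns $F_i(r)$. A second move by $i$ cannot reduce this.
A player ranked above $i$ affects him only by dropping below him, after which $i$ earns at least
$c_{r-1}(v_i-x)=F_i(r)$.

Now take $j>r$. By the choice of $r$, we have $v_t\ge v_j$ for $t<j$ and $v_t\le v_j$ for $t>j$.
So $F_j(t)$ is largest at $t=j$, by (\ref{eq:F}). After $i$ has moved, each slot $t$ still costs $j$
at least $b_{t+1}$ per click, while his own slot and price are unchanged. Hence $j$ keeps his bid.
\end{proof}

\begin{theorem}\label{thm:worst}
In a GSP auction with balanced bidding, where indifferent players keep their bids,
every $2$-lookahead equilibrium of the worst-case leaf model has $W=\opt$.
\end{theorem}

\begin{proof}
Suppose not, and let $i$ be misplaced. Lemma \ref{lem:safe} and the equilibrium condition give
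$u^{ij}(b_i)\ge F_i(r)>F_i(i)$ for all $j$. That is, every reply to the current profile strictly helps $i$.
If $i\le n-2$, a reply by player $n$ can neither improve the slot of $i$ nor lower his price.
So the only misplaced player is $n-1$. It follows that $r=n$ and that $v_{n-1}$ is the least valuation.

If $n=2$, then player $2$ keeps his bid, because $F_2(1)=F_2(2)$ and slot $1$ would cost him $b_1\ge b_2$.
This does not help player $1$.
If $n\ge3$, then player $k=n-2$ can help $n-1$ only by dropping to slot $n-1$ or $n$, and he must strictly gain by it.
By (\ref{eq:F}) we have $F_k(n-1)\le F_k(k)$. Therefore $F_k(n)>F_k(k)\ge F_k(n-1)$, and (\ref{eq:F}) gives $v_k<v_n$.
So $k$ is misplaced too, a contradiction.
\end{proof}

\subsection{{\sc Average-Case Lookahead.}}\label{sec:avg}\ \\
We now come to the main theorem. All that its proof uses about a rival's reply is that it is not an overbid.

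\begin{theorem}\label{thm:avg}
In a GSP auction with balanced bidding, every $2$-lookahead equilibrium of the average-case leaf model
has $\opt\le 5W$.
\end{theorem}

\begin{proof}
Put $h_1=c_1v_1$, and $h_i=c_{i-1}v_i$ for $i\ge2$. If player $i$ keeps his bid, a reply by $j\ne i$
lifts him by at most one slot, so $u^{ij}(b_i)\le h_i$. Since $u^{ii}(x)$ does not depend on $x$,
the equilibrium condition gives
\begin{equation}\label{eq:dev}
\sum_{j\ne i}u^{ij}(x)\ \le\ (n-1)\,h_i\qquad\text{for every player $i$ and bid $x$.}
\end{equation}
Next, sum (\ref{eq:bal}) over $t\ge2$. The bid terms telescope, and $b_2\le v_1$, so
\begin{equation}\label{eq:h}
\sum_{i\ge2}h_i\ =\ c_1b_2+\sum_{i\ge2}c_iv_i\ \le\ W.
\end{equation}
We apply these two facts first to the top slot.

\begin{claim}\label{cl:top}
We have $c_1v_{1^*}\le 2W$.
\end{claim}

\begin{proof}
Write $m=1^*$. We may assume that $m\ne1$. Let a player $i$ bid $v_i$, and let $j\ne i$ reply.
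All bids other than that of $i$ are then at most $\max(v_1,v_j)$. If $v_i$ exceeds this number, then $i$ wins
the top slot and pays at most this number per click. In any event, a truthful bid has non-negative utility.
Writing $z^+=\max(z,0)$, we conclude that
$$u^{ij}(v_i)\ \ge\ c_1\bigl(v_i-\max(v_1,v_j)\bigr)^+.$$
Hence $u^{m1}(v_m)\ge c_1(v_m-v_1)$ and, for each $j\notin\{1,m\}$,
$$u^{mj}(v_m)+u^{j1}(v_j)\ \ge\ c_1\bigl(v_m-\max(v_1,v_j)\bigr)+c_1(v_j-v_1)^+\ =\ c_1(v_m-v_1).$$
Add these $n-1$ inequalities. Their left sides consist of distinct terms $u^{ij}(v_i)$ with $i\ge2$ and $j\ne i$,
and all such terms are non-negative. So, by (\ref{eq:dev}) and (\ref{eq:h}),
$$(n-1)\,c_1(v_m-v_1)\ \le\ \sum_{i\ge2}\sum_{j\ne i}u^{ij}(v_i)\ \le\ (n-1)\,W.$$
As $c_1v_1\le W$, the claim follows.
\end{proof}

Now take $t\ge2$. If $v_{t^*}>b_{t-1}$, let player $t^*$ bid any $x$ with $b_{t-1}<x<v_{t^*}$.
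After a rival's reply, only that rival and the players $1,\dots,t-2$ can be ranked above him.
He therefore earns at least $c_t(v_{t^*}-x)$. Letting $x$ decrease to $b_{t-1}$ in (\ref{eq:dev}) gives
$$c_tv_{t^*}\ \le\ h_{t^*}+c_tb_{t-1},$$
which is also trivially true if $v_{t^*}\le b_{t-1}$. Since $c_tb_{t-1}\le c_{t-1}v_{t-1}$ and $h_1\le W$,
Claim \ref{cl:top} and (\ref{eq:h}) yield
\[
\opt\ \le\ c_1v_{1^*}+\sum_{i\ge1}h_i+\sum_{t\ge2}c_{t-1}v_{t-1}\ \le\ 2W+2W+W.\qedhere
\]
\end{proof}

\begin{remark}
Following \cite{MTV}, we have let a deviating player try any bid. Suppose instead that he may only name a slot
and submit the balanced bid for it, accepting whichever slot that bid wins. This can only enlarge the set of
equilibria, yet the ratio is still at most $9$.

To see this, note that (\ref{eq:dev}) holds for the permitted bids. Claim \ref{cl:top} stands, since the truthful
bid is the balanced bid for slot $1$. For $2\le t\le T$, put $\gamma_t=c_tc_{t+1}/c_{t-1}$.
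If $v_{t^*}>b_t$, let $t^*$ make the balanced bid $x$ for slot $t$, whose price to him is some $p\le b_t$.
Then $p<x<v_{t^*}$, so after a rival's reply he holds slot $t+1$ or better, and earns at least
$c_{t+1}(v_{t^*}-x)=\gamma_t(v_{t^*}-p)$. Thus $\gamma_tv_{t^*}\le h_{t^*}+\gamma_tb_t$, which is trivial if $v_{t^*}\le b_t$.
Finally, $0\le c_t-\gamma_t\le c_{t-1}-c_{t+1}$, and these upper bounds sum to at most $2c_1$. Hence
$$\opt\ \le\ 3c_1v_{1^*}+\sum_{t=2}^T\gamma_tv_{t^*}\ \le\ 6W+\sum_{i\ge1}h_i+\sum_{t=2}^Tc_tv_t\ \le\ 9W.$$
\end{remark}

\end{document}
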